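# Approximately Fitting Ordinal Preferences Is NEXP-Complete: the Case of Acyclic CP-nets of Unbounded Indegree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before using a preference model, one would like to know how well it can account for the user's choices. We study this question for complete acyclic CP-nets over binary attributes, with no prescribed graph and no bound on the number of parents. For some constant $\varepsilon>0$, we prove that it is NEXP-complete to distinguish lists of comparisons that are strongly consistent with such a net from lists of which every such net contradicts more than a fraction $\varepsilon$. This holds even when the comparisons agree with one linear order and the two outcomes of each differ on at most two attributes. Hence, with no complexity assumption, no deterministic polynomial-time algorithm estimates the best achievable error within $\varepsilon/3$. We also construct perfectly consistent samples on which error $\varepsilon$ requires exponentially many preference rules.

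## 1 Introduction

Imagine a restaurant that records the choices of a regular customer. She takes fish with white wine over meat with white wine, and over fish with red wine. She also takes meat with red wine over meat with white wine. A natural explanation is that she likes fish better than meat, and wants white wine with fish and red wine with meat. One evening she takes meat with white wine over fish with red wine. Her four choices still agree with a ranking of the menus, but the explanation contradicts the last one. No other explanation without circular dependencies does better: the wine must depend on the dish, so the dish cannot depend on the wine. The best possible score is three out of four. How hard is it to find this score, even roughly, when there are many attributes?

Explanations of this kind are acyclic *CP-nets* [4]. Chevaleyre, Koriche, Lang, Mengin and Zanuttini [7] stress that a CP-net usually describes only a part of the user's ranking. Accordingly, they distinguish nets that *imply* the examples from nets that are only *strongly* or *weakly consistent* with them. They close by asking for a method, other than exhaustive search, to find weakly or strongly consistent nets in the nonseparable case. They also ask for algorithms that trade simplicity against accuracy.

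Fitting is known to be NP-complete for separable nets [13, 7], and for chains and singly connected nets [7]. Dimopoulos, Michael and Athienitou [8] prove NP-hardness for acyclic nets of bounded indegree, even if compared outcomes differ on at most two attributes. They also give an efficient algorithm for a restricted kind of comparison. Learning with queries is studied in [12, 1]. Dominance in a given, possibly cyclic, net is PSPACE-complete [10], but to our knowledge the published lower bounds for fitting acyclic nets stop at NP-hardness. Outside preference learning, exact fitting of conjunctive queries is coNEXP-complete [5].

We address both questions of [7] for the class of all complete acyclic nets over binary attributes. Fitting is NEXP-complete under each of the three notions of consistency, *and remains NEXP-hard if a small constant fraction of the examples may be given up*. Reaching this accuracy can also require exponentially many rules.

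The tolerance for errors is the main difficulty. A learner may discard every example that mentions a particular gate or clause of a reduction. The usual gap theorem for NEXP [3] does not prevent this, because its gap is measured over exponentially many checks, while our sample has polynomial size. We therefore build a verifier that still works after an adversary deletes a constant fraction of its instructions.

The construction borrows the two-prover form of verification [3], graphs that keep long paths after deletions [9, 16], and additive secret sharing against local observers [11]. Adversarial fault tolerance has recently been used, in a different way, to obtain probabilistically checkable proofs for circuit satisfiability [2].

Section 2 recalls CP-nets and Section 3 states the results. Section 4 constructs the verifier. Section 5 translates it into examples, assuming that a coarse order of the attributes is known. Section 6 removes this assumption, and Section 7 lists open problems.

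## 2 Conditional Preference Networks

All attributes are binary, with values *off* and *on*. We identify an *outcome* with the set of attributes that are on.

**Definition 1.** A *net* is a complete acyclic CP-net. Equivalently, the attributes are listed in some order, and each has a *table* that gives its preferred value as a function of the values of the earlier attributes.

A flip of one attribute is *improving* if it gives that attribute its preferred value. We write $o\leadsto o'$ if a sequence of improving flips, possibly empty, leads from $o$ to $o'$. A net $N$ entails $o'\succ_N o$ when $o\ne o'$ and $o\leadsto o'$. This relation is a strict partial order [4].

An *example* is a pair $(o,o')$ of distinct outcomes, recording that $o$ was preferred to $o'$. Its *width* is the number of attributes on which the outcomes differ, and its *support* is $o\cup o'$. A *swap* is an example of width one. A *sample* is a nonempty list of examples, with repetitions allowed.

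**Definition 2.** A net $N$ *contradicts* $(o,o')$ if $o\leadsto o'$. We write $\mathrm{err}(N,\mathcal T)$ for the fraction of a sample $\mathcal T$ that $N$ contradicts, and $\mathrm{opt}(\mathcal T)$ for its minimum over all nets. Following [7]:

- $\mathcal T$ is *weakly consistent* with $N$ if $\mathrm{err}(N,\mathcal T)=0$.
- $\mathcal T$ is *strongly consistent* with $N$ if some linear order contains both $\succ_N$ and $\mathcal T$.
- A list of pairs labeled positive or negative is *implicatively consistent* with $N$ if $\succ_N$ contains all its positive pairs and none of its negative pairs.

Because tables are complete, a net that does not contradict a swap $(o,o')$ has an improving flip from $o'$ to $o$. We use this throughout.

## 3 Fitting CP-nets: how closely?

### 3.1 Hardness of approximate fitting

The main result separates samples with a perfect fit in the strong sense from samples with no good fit even in the weak sense.

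**Theorem 1.** *There is a constant $\varepsilon>0$ such that, given a sample $\mathcal T$, distinguishing the following cases is NEXP-complete under polynomial-time many-one reductions:*

- *$\mathcal T$ is strongly consistent with some net;*
- *$\mathrm{opt}(\mathcal T)>\varepsilon$.*

*This holds even if all examples have width at most two and are contained in one linear order.*

**Corollary 1.** *For each of the three notions of consistency, deciding whether some net is consistent with given examples of width at most two is NEXP-complete. Moreover, for some $c>0$, no deterministic algorithm estimates $\mathrm{opt}(\mathcal T)$ within $\varepsilon/3$ in time $O(2^{L^c})$, where $L$ is the input length.*

To discuss simplicity, we allow tables to be written compactly. A *rule* states that an attribute prefers a given value whenever a conjunction of literals holds. A table can be written as any set of correct rules that covers all contexts.

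**Corollary 2.** *For every $\ell\ge1$ there is a sample of size polynomial in $\ell$, with examples of width at most two, that is strongly consistent with some net, although every net of error at most $\varepsilon$ on it needs at least $2^\ell/3$ rules.*

### 3.2 What polynomial time can achieve

The width in Theorem 1 cannot be lowered, and $\varepsilon$ cannot be close to $1/2$. The first step below is the greedy method of [8], without a bound on the indegree.

**Proposition 1.** *For samples of swaps, the existence of a weakly consistent net is decidable in polynomial time. For any sample with $\mathrm{opt}(\mathcal T)=0$, a net of error at most $2/5$ can be found in polynomial time, with tables given by finitely many contexts and a default value.*

*Proof.* Build the order from left to right. An attribute may be placed next if no two swaps on it agree on the attributes already placed and require different preferred values. If a consistent net exists, its earliest unplaced attribute always qualifies. If all attributes get placed, the swaps define consistent tables.

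If swaps form at least $3/5$ of $\mathcal T$, fit them in this way. Otherwise give every attribute a random unconditional preference. An example of width $w$ is contradicted with probability $2^{-w}$, so the expected error is at most $\frac35\cdot\frac12+\frac25\cdot\frac14=\frac25$. Conditional expectations make this choice deterministic. ∎

## 4 Programs that survive deletions

A Boolean circuit $\varphi$ with $2\ell$ inputs describes a graph $G_\varphi$ on $\{0,1\}^\ell$. Distinct vertices are adjacent, written $v\sim v'$, if $\varphi$ accepts $(v,v')$ or $(v',v)$. Deciding whether $G_\varphi$ is 3-colorable is NEXP-complete [15].

Consider a set of *cells*, each with a finite set of values. A *bit* is a pair (cell, value), and an *assignment* is a set of bits with at most one per cell. A *program* is a directed acyclic multigraph with distinct entry and exit nodes, whose arcs are labeled by bits. A *run* is a path from entry to exit. An assignment *enables* a run if it contains all its labels.

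We need programs that read two vertices from an assignment and certify that they are equal or adjacent.

**Proposition 2.** *There are constants $\delta>0$ and $B$ with the following property. From $\varphi$ one can construct in polynomial time a set of cells, programs $A_1,A_2,C_=,C_\sim$, and a partition of their arcs into bundles of at most $B$ arcs. Every run of $A_1$ or $A_2$ spells a binary string. For $k\in\{1,2\}$ and $\rho\in\{=,\sim\}$:*

*(a) Two runs of $A_k$ enabled by the same assignment have the same labels and spell the same string.*

*(b) If an assignment enables runs of $A_1,A_2$ spelling $v_1,v_2$, and a run of $C_\rho$, then $v_1,v_2$ are vertices of $G_\varphi$ and $v_1\mathrel\rho v_2$.*

*(c) After deleting at most a fraction $\delta$ of the bundles, there are assignments $z_k(v)$ for all vertices $v$, and $z(v_1,v_2)$ for all equal or adjacent pairs, made of labels of surviving arcs, such that:*

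- *$z_k(v)$ enables a surviving run of $A_k$;*
- *$z(v_1,v_2)$ contains $z_1(v_1)\cup z_2(v_2)$, and enables a surviving run of $C_\rho$ if $v_1\mathrel\rho v_2$;*
- *the presence of any given bit in $z_k(v)$ depends on at most one coordinate of $v$.*

The idea is that no small set of instructions should be responsible for a particular moment of the computation, memory location, or digit of $\varphi$.

### 4.1 Protecting time and input

Time will advance along a graph of the kind studied in [9, 16]. We give a short proof of the version we need, using a choice of scales similar to that of [6].

**Lemma 1.** *In time polynomial in $L$ one can construct a multiset $E$ of arcs $(\tau,\tau')$ between integers $\tau<\tau'$, such that any submultiset containing at least three quarters of $E$ contains a path of $L$ arcs.*

*Proof.* Let $H$ be the least integer above $32\ln L$, and view $H$-digit binary strings as integers. Choose uniformly $h\in\{1,\dots,H\}$ and a string $\pi$ of length $h-1$. Let $\tau,\tau'$ be independent uniform extensions of $\pi0,\pi1$. This distribution is realized by a multiset $E$ of size $H4^H$.

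Suppose that three quarters of $E$ are kept and contain no path of $L$ arcs. Let $\lambda(\tau)<L$ be the length of the longest kept path ending at $\tau$. Let $\Delta_\pi$ be the total variation distance between the distributions of $\lambda$ on the extensions of $\pi0$ and of $\pi1$. Given $\pi$, the probability that $\lambda(\tau)<\lambda(\tau')$ is at most $\frac12+\Delta_\pi$. This inequality holds on every kept arc, so $\mathbb E\Delta_\pi\ge\frac14$.

For a uniform string $\tau$, Pinsker's inequality shows that the mutual information between $\lambda(\tau)$ and the $h$-th digit, given the prefix $\pi$, is at least $\Delta_\pi^2/2$. The chain rule gives $\ln L\ge H\,\mathbb E\Delta_\pi^2/2\ge H/32$, a contradiction. ∎

The circuit will be read through a code. The verifier cannot be told the length of $\varphi$, so the code must separate strings of different lengths too.

**Lemma 2.** *With each binary string $\varphi$ one can associate in polynomial time a sequence $(y^\varphi_j)_{j\ge0}$ over $\{0,1,*\}$ with a period $P_\varphi$ polynomial in $|\varphi|$. If $\psi\ne\varphi$, then $y^\psi$ and $y^\varphi$ differ at more than one eighth of the positions $j<P_\psi$.*

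*Proof.* Let $q$ be the least power of two with $q\ge2(|\varphi|+1)$. Let $f$ be the monic polynomial of degree $|\varphi|$ over $\mathbb F_q$ whose lower coefficients are the digits of $\varphi$. Put $P_\varphi=2q^2$. A period consists of $q^2$ symbols $*$, followed by the binary inner products $\langle f(\xi),\xi'\rangle$ for $\xi,\xi'\in\mathbb F_q$. The second half is the Reed–Solomon code concatenated with the Hadamard code.

If $P_\psi=P_\varphi$, the two polynomials differ at more than $q/2$ points, giving more than $q^2/4$ disagreements. If $P_\psi<P_\varphi$, then $y^\varphi$ is $*$ at all positions considered, and $y^\psi$ at only half of them. If $P_\psi>P_\varphi$, then $y^\psi$ is $*$ on the first half of the positions, and $y^\varphi$ on only half of those. ∎

### 4.2 The construction

Let $\Sigma=\{0,1,\sqcup\}^3\times\{0,1,*,?\}$. Fix a deterministic one-tape Turing machine $M$, independent of $\varphi$, that checks the following on an input $\omega\in\Sigma^*$:

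- the first three tracks begin with binary strings $v_1,v_2,\psi$, each followed by a blank $\sqcup$;
- $|\omega|\ge P_\psi$, and the fourth track agrees with $y^\psi$ on at least $7/8$ of the positions $j<P_\psi$;
- $\psi$ is a circuit and $v_1,v_2$ are vertices of $G_\psi$.

It then gives the verdict $=$ or $\sim$ if that relation holds. It works within the squares of its input and gives no verdict if it lacks room. With polynomial padding, it has enough room and takes polynomial time.

The standard tableau encoding gives a finite alphabet $\Gamma\supseteq\Sigma\cup\{\#,=,\sim\}$ and a map $g:\Gamma^3\to\Gamma$, with $g(\cdot,\#,\cdot)=\#$, that have the following property. For $W=|\omega|+1$, the sequence
$$\gamma_{-1}=\#,\qquad \gamma_0\cdots\gamma_{W-1}=\omega\#,\qquad \gamma_{j+W}=g(\gamma_{j-1},\gamma_j,\gamma_{j+1})\quad(j\ge0)\tag{1}$$
contains $\rho$ if and only if $M$ gives verdict $\rho$ on $\omega$.

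Write $P=P_\varphi$ and $y=y^\varphi$. Choose polynomial bounds $K\ge W_0\ge P+2$ such that every input of length $W_0-1$ that meets the three conditions with $\psi=\varphi$ and $v_1\mathrel\rho v_2$, and is padded with $(\sqcup,\sqcup,\sqcup,?)$, produces $\rho$ before position $K$. Put $p=100K$.

**Cells.** The tableau is stored in a linked list. There is a cell $\mathsf{first}$ with values in $[p]\times\mathbb Z_P$. For every location $u\in[p]$ there are cells
$$\mathsf{next}(u)\in[p],\quad \mathsf{inc}(u),\mathsf{sum}(u)\in\mathbb Z_P,\quad \mathsf{tab}(u)\in\Gamma,\quad \mathsf{adr}_1(u),\mathsf{adr}_2(u)\in\{0,1,\sqcup\}.$$

**Sweeps.** We describe six nondeterministic automata, called *sweeps*. Each leaves its initial state by reading $\mathsf{first}=(u,a)$, and enters state $u$ or $(u,a)$ as appropriate. There is one step for every choice of the values mentioned.

- *Address$_k$.* From $u$, read $\mathsf{next}(u)=u'$ and $\mathsf{adr}_k(u)=d$. Stop if $d=\sqcup$. Otherwise append $d$ to the spelled string and go to $u'$.
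- *Count.* From $(u,a)$, read $\mathsf{next}(u)=u'$, $\mathsf{sum}(u)=a$, $\mathsf{inc}(u)=a'-a-1$ and $\mathsf{tab}(u)=\gamma\in\Sigma\cup\{\#\}$. Stop if $\gamma=\#$. Otherwise go to $(u',a')$.
- *Input.* From $(u,a)$, read $\mathsf{next}(u)=u'$, $\mathsf{inc}(u)=a'-a$ and $\mathsf{tab}(u)=\gamma\in\Sigma\cup\{\#\}$. Stop if $\gamma=\#$. If $\gamma=(d_1,d_2,d_3,d_4)$, also read $\mathsf{adr}_1(u)=d_1$ and $\mathsf{adr}_2(u)=d_2$, and go to $(u',a')$. When $d_4\ne{?}$, the step must also read $\mathsf{sum}(u)=a+i$ for some $i\in\mathbb Z_P$ with $y_i=d_4$.
- *Tableau$_\rho$.* From $u$, read $\mathsf{next}(u)=u'$ and $\mathsf{tab}(u)=\gamma\in\Sigma\cup\{\#\}$. If $\gamma\in\Sigma$, go to $u'$. If $\gamma=\#$, also read $\mathsf{first}=(w,a)$, $\mathsf{next}(w)=w'$ and $\mathsf{tab}(w)=\gamma'$, and go to $(u',w',\#,\gamma')$.

  From a state $(u,w,\gamma,\gamma')$, read $\mathsf{next}(u)=u'$, $\mathsf{next}(w)=w'$, $\mathsf{tab}(w)=\gamma''$ and $\mathsf{tab}(u)=g(\gamma,\gamma',\gamma'')$. Stop if this last symbol is $\rho$. Otherwise go to $(u',w',\gamma',\gamma'')$.

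Each step is specified by a bounded number of symbols and a *parameter*
$$\theta=(u,u',w,w',a,a',i)\in[p]^4\times\mathbb Z_P^3,$$
whose unused coordinates are arbitrary. Thus boundedly many steps have any given parameter.

**Programs.** Take $E$ from Lemma 1 with $L=2K+2$. For every $e=(\tau,\tau')\in E$, every $\theta$, and every step of a sweep with parameter $\theta$, draw a fresh path from $(\tau,\text{old state})$ to $(\tau',\text{new state})$, with one arc for each bit read. Merge the nodes carrying the initial state into an entry, and those carrying the stopping state into an exit. This turns each sweep into a program.

Let $A_k$ be the program of Address$_k$. Let $C_\rho$ be the concatenation of copies of the programs of Count, Input and Tableau$_\rho$. The bundle $(e,\theta)$ consists of all arcs drawn for $e$ and $\theta$. Bundles have bounded size, and the construction takes polynomial time.

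### 4.3 Proof of Proposition 2

*Part (a).* An assignment determines $(u_0,a_0)=\mathsf{first}$ and $u_{j+1}=\mathsf{next}(u_j)$, as far as these are defined. Any enabled run of $A_k$ follows these locations up to the first blank of $\mathsf{adr}_k$.

*Part (b).* Let $\omega$ be the word $\mathsf{tab}(u_0)\mathsf{tab}(u_1)\cdots$ before the first $\#$. Count certifies that, for $j\le|\omega|$,
$$\mathsf{sum}(u_j)=a_0+j+\sum_{n<j}\mathsf{inc}(u_n).$$
At position $j$, the register $a$ of Input holds the same expression without the term $j$. Any $i$ used there therefore equals $j$ modulo $P$, and the fourth track of $\omega$ holds $?$ or $y_j$.

Tableau$_\rho$ checks (1), so $M$ gives verdict $\rho$ on $\omega$. By Lemma 2, the circuit on the third track is $\varphi$. Input also checks that the first two tracks are the ones read by $A_1$ and $A_2$. This proves (b).

*Part (c).* Put $\delta=10^{-5}$. We first choose the times. For at least three quarters of the $e\in E$, at most a fraction $4\delta$ of the bundles $(e,\theta)$ is deleted. Lemma 1 gives a path $e_0,\dots,e_{2K+1}$ of such arcs.

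Let $\mu(e,i)$ be the deleted fraction among the bundles $(e,\theta)$ whose last coordinate is $i$. The average of $\mu(e_{\nu+j},j)$ over $1\le\nu\le K+1$ and $0\le j<P$ is at most $8\delta$. Fix $\nu$ for which the average over $j$ is at most $8\delta$. Then
$$J=\{j<P:\mu(e_{\nu+j},j)\le64\delta\}$$
has at least $7P/8$ elements.

Next choose independent uniform $u_0,\dots,u_K\in[p]$ and $b_0,\dots,b_K\in\mathbb Z_P$. Given $v_1\mathrel\rho v_2$, let $\omega$ be the padded input of length $W_0-1$ carrying $v_1,v_2,\varphi$, whose fourth track is $y_j$ on $J$ and $?$ elsewhere. Set $\mathsf{first}=(u_0,b_0)$ and, for $j<K$,
$$\mathsf{next}(u_j)=u_{j+1},\quad \mathsf{inc}(u_j)=b_{j+1}-b_j,\quad \mathsf{sum}(u_j)=b_j+j,\quad \mathsf{tab}(u_j)=\gamma_j.$$
Let the cells $\mathsf{adr}_k(u_j)$ spell $v_k$ followed by blanks. If the $u_j$ are distinct, this is an assignment on which Address$_1$, Address$_2$, Count, Input and Tableau$_\rho$ all stop.

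Perform the step at position $j$ along $e_{\nu+j}$, counting the opening step as position $-1$. For each sweep and each $-1\le j<K$, define its parameter as follows:

- at $j=-1$, take $(u,a)=(u_0,b_0)$, and at $j\ge0$, take $(u,u')=(u_j,u_{j+1})$;
- in Count, for $j\ge0$, take $(a,a')=(b_j+j,b_{j+1}+j+1)$;
- in Input, for $j\ge0$, take $(a,a')=(b_j,b_{j+1})$, and $i=j$ if $j\in J$;
- in Tableau, take $(w,w')=(u_{j-W_0+1},u_{j-W_0+2})$ for $j\ge W_0-1$, and $a=b_0$ at $j=W_0-1$.

Fill every other coordinate with a fresh uniform variable. These parameters do not depend on $v_1,v_2$. Each is uniformly distributed, except that some have their last coordinate fixed to $j\in J$. So each required bundle is deleted with probability at most $64\delta$.

We use the following form of the Lovász local lemma [14]. Consider finitely many events determined by independent variables. Suppose that for each event, the events sharing a variable with it, itself included, have total probability at most $1/4$. Then all the events can be avoided.

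Our events are the deletion of a required bundle and the collision of two locations $u_j$. Each involves at most seven variables. Each variable occurs in at most $16$ deletion events and $K$ collision events, and $7(16\cdot64\delta+K/p)<1/4$. Fix values that avoid all the events.

Let $z_k(v_k)$ be the set of bits read by Address$_k$, and $z(v_1,v_2)$ the set read by all five sweeps. These have the required properties. ∎

## 5 Fitting layered CP-nets

Suppose the attributes are divided into numbered *levels*. A net is *layered* if its order lists the levels one after another, in any order within each level.

**Proposition 3.** *There is a constant $0<\varepsilon_0\le1$ such that from $\varphi$ one can construct in polynomial time a sample $\mathcal S$ over five levels, with supports of size at most nine, satisfying the following.*

*(i) If $G_\varphi$ is 3-colorable, some layered net has error zero on $\mathcal S$.*

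*(ii) If some layered net has error at most $\varepsilon_0$ on $\mathcal S$, then $G_\varphi$ is 3-colorable.*

An improving sequence will load an assignment and move a token through the programs. Halfway, it will consult twelve tables in which the learner must store a coloring.

### 5.1 The examples

The *answer attributes* are $X_k^\kappa,Y_k^\kappa$, for $k\in\{1,2\}$ and colors $\kappa\in\{1,2,3\}$. Preferring off will mean that vertex number $k$ has color $\kappa$. There are seventeen *tests*, listed below, where juxtaposition denotes concatenation of programs.

| Test $j$ | Early program | Late program | $\mathrm{Off}_j$ | $\mathrm{On}_j$ |
|---|---|---|---|---|
| totality $(k)$ | $A_k$ | $A_k$ | none | $X_k^1,X_k^2,X_k^3$ |
| copy $(k,\kappa)$ | $A_k$ | $A_k$ | $X_k^\kappa$ | $Y_k^\kappa$ |
| conflict $(\kappa_1,\kappa_2)$ | $A_1A_2$ | $A_1A_2C_\rho$ | $Y_1^{\kappa_1},Y_2^{\kappa_2}$ | none |

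In a conflict test, $\rho$ is $\sim$ if $\kappa_1=\kappa_2$, and is $=$ otherwise.

Take disjoint copies of these programs. Merge all early exits and late entries into one node $\mathrm{mid}$, obtaining an acyclic graph $\Pi$. Let $\mathrm{in}_j$ be the early entry of test $j$ and $\mathrm{out}_j$ its late exit. Copies of an arc stay in the bundle of that arc, so bundles still have bounded size.

We also need a *control graph*. Name the cells by distinct nonzero vectors of $\mathbb F_2^r$, with $r$ minimal. The vertices are $s$, $t$, a *hub* for every $h\in\mathbb F_2^r$, and vertices $U_c,D_c$ for every cell $c$. The *direct* arcs are
$$s\to t,\qquad s\to U_c\to t,\qquad s\to D_c\to t.$$
For each cell $c$ and hub $h$, add the arc $U_c\to h$ if $\langle c,h\rangle=0$, and the arc $h\to D_c$ otherwise. There is no path from $U_c$ to $D_c$. For $c\ne c'$, exactly a quarter of the hubs join $U_c$ to $D_{c'}$.

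The five levels of attributes are:

1. two attributes $S_j^-,S_j^+$ for each test;
2. the vertices of the control graph;
3. the bits;
4. the nodes of $\Pi$;
5. the answer attributes.

A *stage* is one of the sets $\varnothing,\{S_j^-\},\{S_j^+\}$. Early arcs of test $j$ have stage $\{S_j^-\}$, and late arcs have stage $\{S_j^+\}$. We write outcomes level by level, dropping braces and trailing empty levels. There are five kinds of examples.

**(E1)** For a test $j$:
$$(\langle\varnothing\rangle,\langle S_j^-\rangle),\qquad(\langle S_j^+\rangle,\langle\varnothing\rangle).$$

**(E2)** For a control arc $w\to w'$, in every stage $\sigma$:
$$(\langle\sigma\mid w,w'\rangle,\langle\sigma\mid w\rangle),\qquad(\langle\sigma\mid w'\rangle,\langle\sigma\mid w,w'\rangle).$$

**(E3)** For a bit $\beta$ of a cell $c$, in every stage $\sigma$:
$$(\langle\sigma\mid s\mid\beta\rangle,\langle\sigma\mid D_c\rangle),\qquad(\langle\sigma\mid U_c\rangle,\langle\sigma\mid t\mid\beta\rangle).$$

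**(E4)** For an arc $n\to n'$ of $\Pi$ with stage $\sigma$ and label $\beta$ in cell $c$:
$$(\langle\sigma\mid s\mid\beta\mid n,n'\rangle,\langle\sigma\mid D_c\mid\beta\mid n\rangle),$$
$$(\langle\sigma\mid s\mid\beta\mid n'\rangle,\langle\sigma\mid D_c\mid\beta\mid n,n'\rangle).$$

**(E5)** For a test $j$:
$$(\langle S_j^-\mid s\mid\varnothing\mid\mathrm{in}_j\mid\mathrm{Off}_j\rangle,\ \langle S_j^+\mid t\mid\varnothing\mid\mathrm{out}_j\mid\mathrm{On}_j\rangle).$$

For each arc $\alpha$ of $\Pi$, with label $\beta$ in cell $c$, form a *packet*. It contains the examples (E2) of the $2^r$ arcs joining hubs to $U_c$ or $D_c$. It also contains $2^r$ copies of each of the following:

- all examples (E1) and (E5);
- the examples (E2) of $s\to t$ and of the four direct arcs at $U_c,D_c$;
- the examples (E3) of $\beta$ and (E4) of $\alpha$.

The sample $\mathcal S$ is the concatenation of all packets. Each packet has size $O(2^r)$, and each support has size at most nine.

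### 5.2 From a coloring to a net

Fix a proper coloring, and extend it arbitrarily to all binary strings. Call a cell $c$ *open* in an outcome if some control vertex that is on has a path, possibly empty, to $D_c$. Define a layered net as follows.

1. Every $S_j^-$ prefers off and every $S_j^+$ prefers on.
2. A control vertex prefers on exactly when one of its predecessors is on.
3. A bit prefers on exactly when its cell is open.
4. A node $n'$ prefers on exactly when some arc $n\to n'$ is *active*. This means that $n$ is on, the first level equals the stage of the arc, and the label is the only bit on in its cell, which is open.
5. If the first level is empty, $X_k^\kappa$ and $Y_k^\kappa$ prefer off exactly when the bits that are alone in their cells enable a run of $A_k$ spelling a string of color $\kappa$. Otherwise, take the least $j$ with $S_j^-$ or $S_j^+$ on. An answer attribute then prefers on exactly when it belongs to $\mathrm{Off}_j$.

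By item 2, a cell that is open at some moment of an improving sequence was open at all earlier moments. In particular, none of its bits has been turned off so far.

We check that no example is contradicted. The swaps (E1) and (E2) are entailed. For the first example of (E3), a sequence ending at $D_c$ keeps $c$ open, so $\beta$ cannot go off. For the second, a sequence starting at $U_c$ never has $c$ open, so $\beta$ cannot go on.

In a sequence contradicting (E4), the stage is constant, and $c$ is always open and holds exactly $\beta$. Only $n$ and its descendants can be on, so $n$ can never be turned on. This rules out the second example. In the first, $n$ must stay on throughout. The arc is then always active, and $n'$ cannot go off.

Finally, suppose a sequence contradicts (E5) for test $j$. The first-level attributes of other tests stay off. By item 5, the required flips of $\mathrm{Off}_j\cup\mathrm{On}_j$ all occur while the first level is empty. Call this nonempty period the *middle*.

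Tracing back from $\mathrm{out}_j$ the arcs that allowed nodes to go on gives an early run and a late run of test $j$. Each early arc was active before the middle, and each late arc after it. Suppose two of these arcs have labels in the same cell. That cell stays open until the later of the two moments. Hence the labels coincide, and the cell holds exactly this bit in between.

The labels of the two runs therefore form an assignment. By Proposition 2(a), the early and late runs of each $A_k$ in the test have the same labels and spell the same string $v_k$. Those labels are alone in their cells throughout the middle. By (a) again, during the middle $X_k^\kappa$ and $Y_k^\kappa$ prefer off exactly when $v_k$ has color $\kappa$.

The flips of a totality test now require $v_k$ to have no color. Those of a copy test require it both to have and not to have color $\kappa$. Those of a conflict test require colors $\kappa_1,\kappa_2$, while Proposition 2(b) gives $v_1\mathrel\rho v_2$. Each case is impossible, which proves (i).

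### 5.3 From an approximate fit to a coloring

Let $N$ be a layered net with error at most $\varepsilon_0$. Call an arc of $\Pi$ *lost* if $N$ contradicts at least $2^r/8$ entries of its packet. Delete every bundle containing a lost arc.

The size of $\mathcal S$ is $O(2^r)$ times the number of bundles, so the deleted fraction is $O(\varepsilon_0)$. Choose $\varepsilon_0$ to make it at most $\delta$, and take the assignments of Proposition 2(c).

A bit is *good* if it labels an arc that is not lost. A cell is good if it has a good bit, and an assignment is good if all its bits are. If an arc is not lost, none of the examples repeated $2^r$ times in its packet is contradicted. In particular, no example (E1) or (E5) is contradicted.

As $N$ is layered, the moves established below are available whatever the values at higher levels.

**Moving the control.** By (E2), in every stage a single control token can move along $s\to t$ and along the direct arcs of good cells. It can also move from $U_c$ to $D_{c'}$ for distinct good cells. Indeed, $2^r/4$ hubs join them, and each of two packets excludes fewer than $2^r/8$ hubs.

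**Loading and unloading.** We claim the following in every stage. Let the third level be a good assignment $z$, let $\beta\in z$ lie in cell $c$, and let $c'\ne c$ be a good cell. Then $\beta$ prefers on when the control is $s$ or $U_{c'}$, and off when it is $t$ or $D_{c'}$.

Use induction on $|z|$. Later bits do not affect $\beta$, so we may assume that $\beta$ is the last bit of $z$ in the order of $N$. By induction, $z'=z\setminus\{\beta\}$ can be turned on bit by bit at $s$ and at $U_c$, and turned off at $t$ and at $D_c$. These flips do not depend on $\beta$.

Suppose $\beta$ prefers off at $w\in\{s,U_{c'}\}$. Start from $\langle\sigma\mid s\mid\beta\rangle$, load $z'$, move to $w$, turn $\beta$ off, move to $D_c$, and unload $z'$. This contradicts the first example of (E3).

Suppose $\beta$ prefers on at $w\in\{t,D_{c'}\}$. Start from $\langle\sigma\mid U_c\rangle$, load $z'$, move to $w$, turn $\beta$ on, move to $t$, and unload $z'$. This contradicts the second example, and the claim follows.

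**Running a program.** Let $n\to n'$ be an arc that is not lost, with stage $\sigma$ and label $\beta$ in cell $c$. For every good assignment $z\ni\beta$, both flips in
$$\langle\sigma\mid s\mid z\mid n\rangle\to\langle\sigma\mid s\mid z\mid n,n'\rangle\to\langle\sigma\mid s\mid z\mid n'\rangle$$
are improving. Otherwise one of the reverse flips is improving. We could then contradict the corresponding example (E4): load $z\setminus\{\beta\}$ at $s$, make the reverse flip, move to $D_c$, and unload $z\setminus\{\beta\}$.

**Reading the coloring.** Let $z\subseteq z'$ be good assignments that enable, respectively, a surviving early run and a surviving late run of test $j$. The moves above lead from the first outcome of (E5) to $\langle\varnothing\mid s\mid z\mid\mathrm{mid}\mid\mathrm{Off}_j\rangle$. They let us enlarge $z$ to $z'$ there. They also lead from $\langle\varnothing\mid s\mid z'\mid\mathrm{mid}\mid\mathrm{On}_j\rangle$ to the second outcome of (E5). So it must be impossible to change $\mathrm{Off}_j$ into $\mathrm{On}_j$ on the way.

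Say that an answer attribute *accepts* $z$ if it prefers off at $\langle\varnothing\mid s\mid z\mid\mathrm{mid}\rangle$. The tests give three facts.

- Some $X_k^\kappa$ accepts $z_k(v)$. Otherwise all three can be turned on, from the latest to the earliest in the order of $N$.
- If $X_k^\kappa$ accepts $z_k(v_k)$, then $Y_k^\kappa$ accepts $z(v_1,v_2)$. Otherwise turn $X_k^\kappa$ off, enlarge the assignment, and turn $Y_k^\kappa$ on.
- If $v_1\mathrel\rho v_2$ for the relation $\rho$ of conflict test $(\kappa_1,\kappa_2)$, then $Y_1^{\kappa_1}$ and $Y_2^{\kappa_2}$ do not both accept $z(v_1,v_2)$. Otherwise both can be turned off, the earlier one first.

Taking $v_1=v_2=v$ shows that exactly one $X_1^\kappa$ accepts $z_1(v)$, and that $X_2^\kappa$ accepts $z_2(v)$ for this same $\kappa$. Taking $v_1\sim v_2$ shows that adjacent vertices get different colors. Thus the sets
$$I_\kappa=\{v: X_1^\kappa\text{ accepts }z_1(v)\}\tag{2}$$
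form a proper coloring. This proves Proposition 3. ∎

## 6 Fitting arbitrary acyclic CP-nets

One further transformation enforces the levels approximately, reduces the width to two, and upgrades weak consistency to strong consistency.

**Proposition 4.** *Let $\mathcal S$ be a sample over five levels with supports of size at most nine. One can construct in polynomial time a sample $\mathcal T$, contained in a linear order and with examples of width at most two, such that:*

*(i) If a layered net has error zero on $\mathcal S$, then $\mathcal T$ is strongly consistent with some net.*

*(ii) If $0<\eta\le1$ and a net $N'$ has error at most $\eta^2/112$ on $\mathcal T$, then some layered net $N$ has error at most $13\eta$ on $\mathcal S$. Each table of $N$ is either constantly off or obtained from that of $N'$ by fixing attributes to off.*

*Proof.* Let $\mathcal S$ consist of $(o_i,o_i')$ for $1\le i\le m$. Add an attribute $O$ and, for each $i$, a *tag* $T_i$, a *flag* $F_i$ and a *return attribute* $R_i$. Tags form a sixth level. Put
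$$\mathrm{start}_i=o_i\cup\{T_i\},\qquad \mathrm{end}_i=o_i\cup\{T_i,F_i,R_i\}.$$

The *route* of $i$ begins at $o_i'\cup\{T_i\}$. It turns on $F_i$, then $R_i$, and then changes $o_i'$ into $o_i$ in at most nine flips, arriving at $\mathrm{end}_i$. *Group* $i$ consists of the *main example* $(\mathrm{start}_i,\mathrm{end}_i)$ and the swaps stating that the flips of the route are improving. Put $m$ copies of every group in $\mathcal T$.

An *occurrence* is a pair $(i,Z)$ with $Z\in o_i\cup o_i'\cup\{T_i\}$. For every two occurrences $(i,Z),(i',Z')$ with $Z$ at a lower level than $Z'$, add the *order swaps*
$$(\{O\},\{O,Z'\}),\qquad(\{O,Z,Z'\},\{O,Z\}).$$
If neither is contradicted, then $Z'$ depends on $Z$, so $Z$ precedes $Z'$. There are at most $10m$ occurrences. Hence $|\mathcal T|\le12m^2+100m^2=112m^2$.

All examples have width at most two. Viewed as arcs between outcomes, the groups form disjoint simple paths on which $O$ is off. Order swaps have $O$ on, and lead from outcomes of size one or three to outcomes of size two. So $\mathcal T$ is acyclic and extends to a linear order.

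*Part (i).* Let $N$ be the given layered net. List $O$, the return attributes, the old attributes in the order of $N$, the tags, and the flags. Define the tables as follows.

- $O$ and the return attributes always prefer on.
- If $O$ is on, an old attribute or tag prefers on exactly when some attribute of lower level is on.
- If $O$ is off, tags prefer on. Old attributes follow $N$ if no return attribute is on. Otherwise they prefer their value in $o_i$, for the least $i$ with $R_i$ on.
- $F_i$ prefers on exactly when $O$ and all return attributes are off and the old attributes equal $o_i'$.

This net entails all the swaps of $\mathcal T$. We claim that $\mathrm{start}_{i'}\leadsto\mathrm{end}_i$ never holds. Along such a sequence $O$ stays off and tags cannot go off, so $i'=i$. When $F_i$ goes on, no return attribute has yet been on. The old attributes have thus gone from $o_i$ to $o_i'$ by improving flips of $N$, which is impossible.

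A cycle in the union of $\mathcal T$ and the entailed order would have to use a main example. Between consecutive main examples on the cycle, it would give $\mathrm{start}_{i'}\leadsto\mathrm{end}_i$. So the union is acyclic, and any linear extension proves strong consistency.

*Part (ii).* The net $N'$ contradicts at most $\eta^2m^2$ entries of $\mathcal T$. Give each occurrence the position of its attribute in the order of $N'$. Call an occurrence *extreme* if at most $\eta m$ occurrences of its level lie at or before it, or at most $\eta m$ lie at or after it. Over the six levels, at most $12\eta m$ occurrences are extreme.

The other occurrences are ordered according to their levels. Indeed, one inverted pair of them would give more than $\eta^2m^2$ inverted pairs of occurrences, each with its own contradicted order swap.

Discard $i$ if it has an extreme occurrence or if its group has a contradicted example. This discards at most $(12\eta+\eta^2)m\le13\eta m$ indices. Let $V_0$ be the union of the supports $o_i\cup o_i'$ of the retained indices.

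Define $N$ as follows. At an outcome $o$, an attribute of $V_0$ has the preference that $N'$ gives it at $o\cap V_0$. The other old attributes always prefer off. This net is layered.

Suppose $N$ contradicts a retained example $(o_i,o_i')$. The improving sequence stays within $V_0$, so it is improving in $N'$. It remains so with $T_i$ on, since $T_i$ comes after all of $V_0$. Appending the route of $i$ gives $\mathrm{start}_i\leadsto\mathrm{end}_i$. But no example of group $i$ is contradicted. So $N$ contradicts only discarded examples. ∎

*Proof of Theorem 1.* Compose Propositions 3 and 4, with $\eta=\varepsilon_0/13$ and $\varepsilon=\eta^2/112$. If $G_\varphi$ is 3-colorable, the resulting sample is strongly consistent with a net. Otherwise every net has error above $\varepsilon$.

For membership in NEXP, guess an order of the $n$ attributes and the $2^n-1$ table entries. All three notions of consistency can then be checked by graph search on the $2^n$ outcomes. ∎

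*Proof of Corollary 1.* Theorem 1 covers weak and strong consistency. A net is weakly consistent with $\mathcal T$ exactly when it is implicatively consistent with the reversed pairs, all labeled negative. This covers the third notion.

By the time hierarchy theorem, some language in EXP cannot be decided in deterministic time $O(2^n)$. It reduces to the problem of Theorem 1 with output length $O(n^d)$ for some $d$. An estimator running in time $O(2^{L^{1/(2d)}})$ would decide that language in time $2^{O(\sqrt n)}$, a contradiction. ∎

*Proof of Corollary 2.* Apply the reduction to a circuit describing the $\ell$-dimensional hypercube, which is 3-colorable. Let $N'$ have error at most $\varepsilon$, and let $N$ be given by Proposition 4(ii). One of the independent sets $I_\kappa$ in (2) has at least $2^\ell/3$ vertices. It is not the whole cube, so the table of $X_1^\kappa$ in $N$ is not constantly off and is a restriction of its table in $N'$.

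The presence of each bit in $z_1(v)$ depends on at most one coordinate of $v$. So each rule of $N'$ saying that $X_1^\kappa$ prefers off applies to a subcube of vertices, possibly empty. These subcubes lie in $I_\kappa$ and cover it. A subcube of an independent set has at most one vertex, so there are at least $2^\ell/3$ such rules. ∎

## 7 Conclusion and open problems

We have shown that estimating how well complete acyclic CP-nets can fit a sample is provably intractable in the worst case, when their indegree is unrestricted. This happens for a single transitive user who compares outcomes differing on at most two attributes, whereas swaps alone can be fitted greedily. Giving up a small constant fraction of the data removes neither the computational difficulty nor the need for exponentially many rules.

Our constant $\varepsilon$ is very small, while error $2/5$ is achievable in polynomial time on samples that admit a perfect fit. It would be interesting to locate the threshold. The proof also uses attributes with many parents. With bounded indegree the problem lies in PSPACE, and we do not know whether approximate fitting is then as hard as exact fitting. Finally, we rely on complete tables. Weak and strong consistency impose nothing on the net without this requirement, but implicative consistency remains meaningful, and our results leave its complexity for incomplete nets open.

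## References

1. E. Alanazi, M. Mouhoub, and S. Zilles. The complexity of learning acyclic conditional preference networks. arXiv:1801.03968, 2018.
2. A. Anshu, N. P. Breuckmann, L. Golowich, Q. T. Nguyen, and U. Vazirani. Classical adversarial fault-tolerance and PCPs. arXiv:2608.16860, 2026.
3. L. Babai, L. Fortnow, and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1:3–40, 1991.
4. C. Boutilier, R. Brafman, C. Domshlak, H. Hoos, and D. Poole. CP-nets: a tool for representing and reasoning with conditional ceteris paribus preference statements. *Journal of Artificial Intelligence Research*, 21:135–191, 2004.
5. B. ten Cate and V. Dalmau. The product homomorphism problem and applications. In *Proc. ICDT*, 2015.
6. M. Charikar, K. Makarychev, and Y. Makarychev. On the advantage over random for maximum acyclic subgraph. In *Proc. FOCS*, 2007.
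7. Y. Chevaleyre, F. Koriche, J. Lang, J. Mengin, and B. Zanuttini. Learning ordinal preferences on multiattribute domains: the case of CP-nets. In *Preference Learning*. Springer, 2010.
8. Y. Dimopoulos, L. Michael, and F. Athienitou. Ceteris paribus preference elicitation with predictive guarantees. In *Proc. IJCAI*, pages 1890–1895, 2009.
9. P. Erdős, R. L. Graham, and E. Szemerédi. On sparse graphs with dense long paths. *Computers and Mathematics with Applications*, 1:365–369, 1975.
10. J. Goldsmith, J. Lang, M. Truszczyński, and N. Wilson. The computational complexity of dominance and consistency in CP-nets. *Journal of Artificial Intelligence Research*, 33:403–432, 2008.
11. Y. Ishai, A. Sahai, and D. Wagner. Private circuits: securing hardware against probing attacks. In *Proc. CRYPTO*, 2003.
12. F. Koriche and B. Zanuttini. Learning conditional preference networks. *Artificial Intelligence*, 174(11):685–703, 2010.
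13. J. Lang and J. Mengin. The complexity of learning separable ceteris paribus preferences. In *Proc. IJCAI*, 2009.
14. M. Molloy and B. Reed. *Graph Colouring and the Probabilistic Method*. Springer, 2002.
15. C. H. Papadimitriou and M. Yannakakis. A note on succinct representations of graphs. *Information and Control*, 71:181–185, 1986.
16. G. Schnitger. On depth-reduction and grates. In *Proc. FOCS*, 1983.
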